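# Global Error Bound Analysis of Neural Collapse under the Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study neural collapse (NC) in the unconstrained feature model with the cross-entropy loss and weight decay. Wang, Liu, Yaras, Balzano and Qu established a local error bound for two balanced classes and left more classes open. We consider $K\ge2$ balanced classes, feature dimension $d\ge K-1$, and any regularization for which the minimizers are nonzero. We prove a bound that holds at every point: the gradient norm controls the distance to the union of the NC solutions and the points with affinely dependent classifiers. In the norm defined by the weight decay, the constant is $12K\max\{1,1/t\}$, where $t$ is the optimal logit margin, and this is optimal up to an absolute factor. The usual error bound follows on a neighborhood whose radius, for even $K$, is optimal up to a factor $1+O(1/K)$. With a different constant, the global bound extends to arbitrary class sizes whenever the optimal logit matrix has rank $K-1$, which holds for all sufficiently small regularization. Consequently, gradient descent with a small enough step size converges at an explicit linear rate as long as the classifiers stay away from affine dependence.

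## 1. Introduction

Papyan, Han and Donoho [12] observed that deep classifiers develop a rigid last-layer geometry late in training. Features of the same class merge, the class means form a regular simplex, and the classifiers align with these means. This is called *neural collapse* (NC). We ask how close to NC a point with a small gradient must be, and what this implies for gradient descent.

**NC under the unconstrained feature model.** The unconstrained feature model [5, 11] optimizes the last-layer features directly. Suppose that there are $K\ge2$ classes of sizes $n_1,\dots,n_K\ge1$, with $N$ samples in total. Let $c(i)$ be the class of sample $i$, and let $Y\in\mathbb R^{K\times N}$ be the one-hot label matrix. With the cross-entropy (CE) loss and $\lambda_W,\lambda_H>0$, the problem is

$$\min_{W\in\mathbb R^{d\times K},\,H\in\mathbb R^{d\times N}}F(W,H):=f(W^TH)+\frac{\lambda_W}{2}\|W\|_F^2+\frac{\lambda_H}{2}\|H\|_F^2,\tag{1}$$

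where

$$f(Z):=\frac1N\sum_{i=1}^N\Big(\log\sum_{j=1}^Ke^{Z_{ji}}-Z_{c(i),i}\Big).$$

For balanced classes and sufficiently large $d$, Zhu et al. [20] showed that the minimizers exhibit NC and that the other critical points are strict saddles. Minimizers for imbalanced classes are studied in [5, 7, 16].

**Error bounds and linear convergence.** Let $\mathcal X$ be the set of minimizers. A local error bound asserts that, for some $\kappa,\delta>0$,

$$\operatorname{dist}(x,\mathcal X)\le\kappa\|\nabla F(x)\|_F\quad\text{whenever }\operatorname{dist}(x,\mathcal X)\le\delta.\tag{2}$$

Such a bound yields local linear convergence of descent methods [10]. The closest work to ours is Wang et al. [17]. They established (2) for the squared loss, and for Problem (1) with $K=2$ balanced classes and $d\ge K$. Their statements do not specify the constants, and they left the CE loss with more classes open.

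Other results concern convex nuclear-norm problems [19], factorized least squares [8, 15], and deep linear networks with the squared loss [2]. For $C^2$ functions, (2) is locally equivalent to quadratic growth [14]. Ding [3] characterized quadratic growth of overparameterized factorizations of semidefinite programs by strict complementarity, and identified quartic growth in degenerate cases. These works make (2) plausible for $K\ge3$, but they are local and do not determine $\kappa$ or $\delta$ for Problem (1). Zhang and Peyré [18] obtained global rates for two-layer linear networks, in a setting without weight decay and with a Polyak–Łojasiewicz predictor loss.

**Contributions of this work.** Saddle points prevent (2) from holding everywhere. We show that it does hold everywhere once $\mathcal X$ is enlarged by the points with affinely dependent classifiers.

- For balanced classes, $d\ge K-1$ and nonzero minimizers, we prove this global bound for every $K$ (Theorem 1). In particular, this answers the question of [17].
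- In the weight-decay norm, its constant is optimal up to an absolute factor for all values of the parameters. For even $K$, the resulting radius in (2) is optimal up to a factor $1+O(1/K)$ (Theorem 2).
- For arbitrary class sizes and $d$ at least the optimal rank, we prove global quadratic growth and (2) under strict complementarity. The global error bound holds when the optimal rank is $K-1$ (Theorem 5), and hence for all sufficiently small regularization (Proposition 6).

The main difficulty is that the curvature of the CE loss decays exponentially with the logits. We avoid curvature estimates by perturbing the dual certificate of the convex relaxation in a direction that depends on the point.

## 2. Main Results

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_j(\cdot)$ for the $j$-th largest singular value. Let $P:=I_K-\mathbf 1\mathbf 1^T/K$, $\lambda:=\sqrt{\lambda_W\lambda_H}$, $\lambda_0:=\min\{\lambda_W,\lambda_H\}$ and $F^*:=\min F$. We use the coordinates

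$$U=[A\ \ B]:=[\sqrt{\lambda_W}\,W\ \ \sqrt{\lambda_H}\,H],$$

in which the regularizer is $\frac12\|U\|_F^2$. At a point $U$, define

$$D:=\min_{U^*\in\mathcal X}\|U-U^*\|_F,\qquad G:=\|\nabla_UF\|_F,\qquad\sigma:=\min_{u\perp\mathbf 1,\ \|u\|=1}\|Au\|.$$

The number $\sigma=\sigma_{K-1}(AP)$ is the distance from $U$ to the set $\mathcal R$ of points at which the columns of $W$ are affinely dependent. Thus $\min\{D,\sigma\}$ is the distance to $\mathcal X\cup\mathcal R$. A bound $D\le\kappa G$ implies $\operatorname{dist}((W,H),\mathcal X)\le(\kappa/\lambda_0)\|\nabla F(W,H)\|_F$, and the two are equivalent when $\lambda_W=\lambda_H$.

### 2.1. Balanced Classes

Throughout this subsection, $n_1=\dots=n_K=n$ and $d\ge K-1$. Put $q:=\sqrt n\,\lambda$, so that $Kq<1$ means $\lambda_W\lambda_H<1/(nK^2)$. The solution set is known [17, 20], and is rederived in Section 3.1.

**Fact 1.** *If $Kq\ge1$, then $\mathcal X=\{0\}$. If $Kq<1$, then, with $t:=\log(1/q-K+1)>0$,*

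$$\mathcal X=\Big\{(W,H):\ \lambda_WW^TW=qtP,\ \ H=\sqrt{\lambda_W/(n\lambda_H)}\,WY\Big\}.$$

**Theorem 1.** *Suppose that $Kq<1$. Let $\mu:=\min\{t,1\}/(8K)$ and $\sigma_*:=\sqrt{qt}$.*

*(i) At every point, $F-F^*\ge\mu D^2$ and*

$$\min\{D,\sigma\}\le\frac{3}{2\mu}\,G.\tag{3}$$

*(ii) For every $\varepsilon\in(0,1)$,*

$$D\le\frac{3}{\varepsilon\mu}\,G\quad\text{whenever }D\le(1-\varepsilon)\sqrt2\,\sigma_*.\tag{4}$$

The constant in (3) equals $12K\max\{1,1/t\}$. For $t\ge1$, it does not depend on $n$, $d$, $\lambda_W$ or $\lambda_H$. Neither this constant nor the radius in (4) can be improved substantially.

**Theorem 2.** *Suppose that $Kq<1$.*

*(i) If $\min\{D,\sigma\}\le\kappa G$ at every point, then $\kappa\ge K\max\{1,1/t\}/125$.*

*(ii) If $K\ge4$ is even, there is a non-optimal critical point with $D\le\sqrt2\,\sigma_*\sqrt{(K-1)/(K-2)}$.*

For $K=2$, the origin is a critical point with $D=\sqrt2\,\sigma_*$, so the radius is exact. The remaining values of the regularization also admit global bounds.

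**Proposition 3.** *If $Kq>1$, then $G\ge(1-\frac1{Kq})D$ at every point. If $Kq=1$, then $G\ge\min\{4D,D^3\}/(8K)$ at every point, and $G/D^3\to1/(2K-2)$ along a ray approaching $0$.*

Hence (2) holds if and only if $\lambda_W\lambda_H\ne1/(nK^2)$. The excluded value is printed as $1/K^2$ in [17, Theorem 4].

### 2.2. Arbitrary Class Sizes

Let $\Pi(Z)$ be the columnwise softmax of $Z$, and put

$$M(Z):=-\frac{\nabla f(Z)}{\lambda}=\frac{Y-\Pi(Z)}{N\lambda}.$$

The solution set is described by the standard convex relaxation; compare [7, 9, 20].

**Proposition 4.** *The function $f(Z)+\lambda\|Z\|_*$ has a unique minimizer $Z^*$. Its columns are orthogonal to $\mathbf 1$ and agree within each class. If $d\ge r:=\operatorname{rank}Z^*$, then $\mathcal X=\{U:U^TU=X^*\}$, where*

$$X^*:=\lambda\begin{bmatrix}(Z^*Z^{*T})^{1/2}&Z^*\\Z^{*T}&(Z^{*T}Z^*)^{1/2}\end{bmatrix}.$$

Write $\Pi^*:=\Pi(Z^*)$ and $M^*:=M(Z^*)$. Optimality gives $\|M^*\|\le1$. The number $\bar r$ of singular values of $M^*$ equal to $1$ satisfies $r\le\bar r\le K-1$, and *strict complementarity* means $\bar r=r$. Define

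$$s:=\sigma_r(Z^*),\qquad\omega:=1-\sigma_{\bar r+1}(M^*),\qquad m:=\min_{j,i}\frac{\sqrt{n_{c(i)}}\,\Pi^*_{ji}}{N\lambda},$$

with $s:=\infty$ if $r=0$. All three are positive. At a point $(W,H)$, let $\rho:=\max\{\|M(W^TH)\|-1,0\}$.

**Theorem 5.** *Suppose that $d\ge r$ and $\bar r=r$. Let*

$$\mu:=\min\Big\{\frac\omega2,\ \frac m8,\ \frac{ms}{8\sqrt{n_{\max}}}\Big\}.$$

*(i) At every point, $F-F^*\ge\mu D^2$ and $(2\mu-\rho)D\le2G$. In particular, $D\le2G/\mu$ on the neighborhood $\{\rho\le\mu\}$ of $\mathcal X$.*

*(ii) If $r=K-1$, then (3) and (4) hold with this $\mu$ and with $\sigma_*:=\sqrt{\lambda s}$.*

Strict complementarity is automatic when $r=K-1$. This case occurs for every choice of class sizes.

**Proposition 6.** *Fix $n_1,\dots,n_K$. For all sufficiently small $\lambda$, we have $r=K-1$ and $3/(2\mu)\le25K\sqrt{n_{\max}/n_{\min}}$.*

### 2.3. Linear Convergence of Gradient Descent

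Consider $x^{k+1}=x^k-\eta\nabla F(x^k)$ in the original variables $x=(W,H)$. Let $0<\eta\le1/L$, where $L$ bounds $\|\nabla^2F\|$ on the compact set $\{F\le F(x^0)\}$. Write $g_k:=F(x^k)-F^*$.

**Corollary 7.** *Under the assumptions of Theorem 1 or Theorem 5(ii), for every $x^0$ and every $k$,*

$$g_{k+1}\le g_k-\tfrac29\eta\lambda_0\mu\,\min\{g_k,\ \mu\,\sigma(x^k)^2\}.\tag{5}$$

*If $\inf_k\sigma(x^k)>0$, then $g_k$ converges Q-linearly to zero from the first step, and $x^k$ converges R-linearly to a point of $\mathcal X$. This is the case if $g_0\le\mu\sigma_*^2/4$, and then $g_k\le(1-\frac29\eta\lambda_0\mu)^kg_0$.*

## 3. Proofs of the Main Results

We prove the error bounds here. The sharpness statements and Proposition 6 are proved in the Appendix.

Write $X:=U^TU$, $Z:=A^TB/\lambda$, $M:=M(Z)$ and $g:=F-F^*$. Note that $\mathbf 1^TM=0$. As in the Burer–Monteiro approach [1, 9], $F=f(Z)+\frac12\operatorname{tr}X$ is a convex function of $X$. Its gradient in $X$ is $S/2$, where

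$$S:=\begin{bmatrix}I&-M\\-M^T&I\end{bmatrix}\succeq-\rho I,\qquad\nabla_UF=US=[A-BM^T\ \ \ B-AM].\tag{6}$$

We write $S^*$ for this matrix when $M=M^*$.

### 3.1. The Optimal Solution Set

**Proof of Proposition 4.** Minimizers exist by coercivity and are characterized by $M(Z)\in\partial\|Z\|_*$. If $Z=U_1\Sigma_1V_1^T$ is a compact singular value decomposition, then

$$\partial\|Z\|_*=\{U_1V_1^T+E:\ U_1^TE=0,\ EV_1=0,\ \|E\|\le1\}.\tag{7}$$

Every minimizer therefore satisfies $\operatorname{range}Z\subseteq\operatorname{range}M(Z)\subseteq\mathbf 1^\perp$. Since $f$ is strictly convex on $\{Z:\mathbf 1^TZ=0\}$, the minimizer is unique. It is then invariant under permutations of the samples within a class.

By (7), there are $O_L\in\mathbb R^{K\times\bar r}$ and $O_R\in\mathbb R^{N\times\bar r}$ with orthonormal columns, and a diagonal $\Sigma\succeq0$ of rank $r$, such that

$$M^*O_R=O_L,\qquad M^{*T}O_L=O_R,\qquad Z^*=O_L\Sigma O_R^T.$$

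In particular, $\mathbf 1^TO_L=0$, so $r\le\bar r\le K-1$. Set

$$V:=\frac1{\sqrt2}\begin{bmatrix}O_L\\O_R\end{bmatrix},\qquad V':=\frac1{\sqrt2}\begin{bmatrix}O_L\\-O_R\end{bmatrix}.$$

Then $X^*=2\lambda V\Sigma V^T$, $S^*V=0$ and $S^*V'=2V'$. Moreover, $S^*\succeq\omega I$ on the orthogonal complement of the range of $V$.

Let $\mathcal B(Z):=f(Z)-f(Z^*)+\lambda\langle M^*,Z-Z^*\rangle\ge0$ be the Bregman divergence of $f$. Since $\langle M^*,Z^*\rangle=\|Z^*\|_*$,

$$F-\big(f(Z^*)+\lambda\|Z^*\|_*\big)=\mathcal B(Z)+\tfrac12\langle S^*,X\rangle.\tag{8}$$

Both terms on the right are nonnegative. They vanish when $X=X^*$, which is attainable because $d\ge r$. Hence the left side of (8) is $g$.

Conversely, suppose that both terms vanish. Then $U=CV^T$ for some $C$, so $Z=O_LC^TCO_R^T/(2\lambda)$ has columns in $\mathbf 1^\perp$. Strict convexity gives $Z=Z^*$. Thus $C^TC=2\lambda\Sigma$ and $X=X^*$. ∎

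**The balanced case.** Let $Q:=Y/\sqrt n$, so that $QQ^T=I$. If $Kq<1$, every off-label entry of $\Pi(tPY)$ equals $q$. Hence $M(tPY)=PQ$, which belongs to $\partial\|tPY\|_*$. It follows that

$$Z^*=tPY,\quad r=\bar r=K-1,\quad s=t\sqrt n,\quad\omega=1,\quad m=1/K.\tag{9}$$

If $Kq\ge1$, then $M(0)=PQ/(Kq)$ has norm at most $1$, so $Z^*=0$. This gives Fact 1. By (9), Theorem 1 is a special case of Theorem 5.

### 3.2. Global Quadratic Growth

Assume $d\ge r$. Put $C:=UV$ and $U_\perp:=U(I-VV^T)$.

**Lemma 8.** *For every $U$ and every symmetric $T\in\mathbb R^{\bar r\times\bar r}$ with $\|T\|\le m$,*

$$g\ge\frac\omega2\|U_\perp\|_F^2+\frac12\langle T,\,C^TC-2\lambda\Sigma\rangle-\frac{\lambda\sqrt{n_{\max}}}{m}\|T\|_F^2.\tag{10}$$

**Proof.** If a matrix of spectral norm at most $1$ has $n_k$ identical columns, each of them has norm at most $1/\sqrt{n_k}$. Applied to $M^*$, whose off-label entries are $-\Pi^*_{ji}/(N\lambda)$, this gives $m\le1$. Applied to $O_R^T=O_L^TM^*$, it shows that $\Xi:=O_LTO_R^T$ satisfies

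$$|\Xi_{ji}|\le\frac{m}{\sqrt{n_{c(i)}}}\le\frac{\Pi^*_{ji}}{N\lambda}.\tag{11}$$

Also, $\mathbf 1^T\Xi=0$ and $\|\Xi\|_F=\|T\|_F$.

Let $\zeta_{ji}:=\log(\Pi(Z)_{ji}/\Pi^*_{ji})$. Each column of $\zeta-(Z-Z^*)$ is a multiple of $\mathbf 1$, and $\sum_j\Pi^*_{ji}e^{\zeta_{ji}}=1$. Therefore

$$\mathcal B(Z)=-\frac1N\sum_{j,i}\Pi^*_{ji}\zeta_{ji}=\frac1N\sum_{j,i}\Pi^*_{ji}\big(e^{\zeta_{ji}}-1-\zeta_{ji}\big).$$

For $\xi\ge-1$ and every real $z$, minimizing over $z$ gives

$$e^z-1-z-\xi z\ge\xi-(1+\xi)\log(1+\xi)\ge-\xi^2.$$

By (11), we may apply this with $\xi=N\lambda\Xi_{ji}/\Pi^*_{ji}$. Summing, we obtain

$$\mathcal B(Z)\ge\lambda\langle\Xi,\zeta\rangle-N\lambda^2\sum_{j,i}\frac{\Xi_{ji}^2}{\Pi^*_{ji}}\ge\lambda\langle\Xi,Z-Z^*\rangle-\frac{\lambda\sqrt{n_{\max}}}m\|T\|_F^2.$$

Let $\Gamma:=UV'$. Then $AO_L=(C+\Gamma)/\sqrt2$ and $BO_R=(C-\Gamma)/\sqrt2$. The cross terms cancel because $T$ is symmetric, so

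$$\lambda\langle\Xi,Z-Z^*\rangle=\tfrac12\langle T,C^TC-\Gamma^T\Gamma-2\lambda\Sigma\rangle\ge\tfrac12\langle T,C^TC-2\lambda\Sigma\rangle-\tfrac12\|\Gamma\|_F^2.$$

Finally, the spectral description of $S^*$ and $\omega\le1$ give

$$\tfrac12\langle S^*,X\rangle\ge\|\Gamma\|_F^2+\tfrac\omega2\big(\|U_\perp\|_F^2-\|\Gamma\|_F^2\big)\ge\tfrac12\|\Gamma\|_F^2+\tfrac\omega2\|U_\perp\|_F^2.$$

Substituting the last three displays into (8) proves (10). ∎

We now choose $T$ so that its spectral norm stays bounded however far $U$ is from $\mathcal X$. The choice refines the sign matrix used to prove the Powers–Størmer inequality [13].

**Lemma 9.** *Under the assumptions of Theorem 5, $g\ge\mu D^2$ at every point.*

**Proof.** If $r=0$, then $U_\perp=U$ and (10) gives the claim. Otherwise, let $R:=(C^TC)^{1/2}$ and $R_*:=(2\lambda\Sigma)^{1/2}$. Since $\bar r=r$, we have $R_*\succeq\sqrt{2\lambda s}\,I$.

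As $d\ge r$, we can write $C=OR$, where $O$ has orthonormal columns. The point $OR_*V^T$ belongs to $\mathcal X$, so

$$D^2\le\|R-R_*\|_F^2+\|U_\perp\|_F^2.\tag{12}$$

Take a spectral decomposition $R-R_*=\sum_i\delta_iv_iv_i^T$ and put $w_i:=v_i^T(R+R_*)v_i$. Since $R,R_*\succeq0$, we have $w_i\ge\max\{|\delta_i|,\sqrt{2\lambda s}\}$. The identity

$$2(R^2-R_*^2)=(R-R_*)(R+R_*)+(R+R_*)(R-R_*)$$

gives $v_i^T(R^2-R_*^2)v_i=\delta_iw_i$. Define

$$T:=\theta\sum_i\frac{\delta_i}{w_i}v_iv_i^T,\qquad\theta:=\frac m2\min\Big\{1,\frac{s}{\sqrt{n_{\max}}}\Big\}.$$

Then

$$\|T\|\le\theta\le m,\qquad\langle T,R^2-R_*^2\rangle=\theta\|R-R_*\|_F^2,\qquad\|T\|_F^2\le\frac{\theta^2\|R-R_*\|_F^2}{2\lambda s}.$$

Lemma 8 yields

$$g\ge\frac\omega2\|U_\perp\|_F^2+\frac\theta2\Big(1-\frac{\theta\sqrt{n_{\max}}}{ms}\Big)\|R-R_*\|_F^2\ge\frac\omega2\|U_\perp\|_F^2+\frac\theta4\|R-R_*\|_F^2.$$

Since $\mu=\min\{\omega/2,\theta/4\}$, the claim follows from (12). ∎

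### 3.3. From Growth to the Error Bound

**Lemma 10.** *If $d\ge r$, then at every point*

$$\text{(a) }\ g\le GD+\tfrac12\rho D^2,\qquad\text{(b) }\ \rho\sigma\le G,\qquad\text{(c) }\ \sigma_{K-1}(B)\le\sigma+2G.$$

**Proof.** (a) Let $U^*\in\mathcal X$ be nearest to $U$, and let $\Delta:=U-U^*$. We use the identity $X-X^*=U^T\Delta+\Delta^TU-\Delta^T\Delta$, which is standard in low-rank optimization [6]. Convexity in $X$ and (6) give

$$g\le\tfrac12\langle S,X-X^*\rangle=\langle US,\Delta\rangle-\tfrac12\langle S,\Delta^T\Delta\rangle\le GD+\tfrac12\rho D^2.$$

(b) Suppose that $\rho>0$. Take unit vectors $u,v$ with $Mv=(1+\rho)u$ and $M^Tu=(1+\rho)v$. Then $u\perp\mathbf 1$, so $\|Au\|\ge\sigma$. We have

$$(A-BM^T)u+(1+\rho)(B-AM)v=-\rho(2+\rho)Au.$$

By (6), the left side has norm at most $(2+\rho)G$.

(c) Since $PM=M$, we have $B=APM+(B-AM)$. Hence $\sigma_{K-1}(B)\le(1+\rho)\sigma+G$, and (b) applies. ∎

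**Proof of Theorem 5.** Lemmas 9 and 10(a) give $(2\mu-\rho)D\le2G$. The function $\rho$ is continuous and vanishes on the compact set $\mathcal X$. This proves (i).

Now let $r=K-1$. If $\sigma=0$, then (3) is trivial. If $\sigma>0$, part (i) and Lemma 10(b) give

$$\mu D\le\Big(1+\frac D{2\sigma}\Big)G.\tag{13}$$

For $D\le\sigma$, this yields $\mu D\le\frac32G$. For $D>\sigma$, multiplying by $\sigma/D$ yields $\mu\sigma\le\frac32G$. This proves (3).

For (4), let $[A^*\ B^*]\in\mathcal X$ be nearest to $U$, and assume $0<D\le(1-\varepsilon)\sqrt2\,\sigma_*$. By Proposition 4, $\sigma_{K-1}(A^*P)=\sigma_{K-1}(B^*)=\sigma_*$. At least one of $\|A-A^*\|_F$ and $\|B-B^*\|_F$ is at most $(1-\varepsilon)\sigma_*$. Weyl's inequality and Lemma 10(c) therefore give

$$\sigma+2G\ge\max\{\sigma,\sigma_{K-1}(B)\}\ge\varepsilon\sigma_*\ge\varepsilon D/\sqrt2.$$

If $\sigma\ge\varepsilon D/(2\sqrt2)$, then (13) gives $\mu D\le(1+\sqrt2/\varepsilon)G\le3G/\varepsilon$. Otherwise, $D\le4\sqrt2\,G/\varepsilon$, which suffices because $\mu\le1/8$. ∎

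**Proof of the bounds in Proposition 3.** Here $X^*=0$ and $D=\|U\|_F$, so convexity gives $g\le\frac12\langle S,X\rangle\le\frac12GD$.

If $Kq>1$, then $\bar r=0$ and $\omega=1-1/(Kq)$. Lemma 8 gives $g\ge\omega D^2/2$, so $G\ge\omega D$.

If $Kq=1$, then $\bar r=K-1$, $\Sigma=0$, $\omega=1$ and $m=1/K$. Apply Lemma 8 with $T=\theta I$ and $\theta:=\min\{1,D^2/4\}/K$. It gives $g\ge\theta D^2/2-K\theta^2\ge\theta D^2/4$, so $G\ge\theta D/2$. ∎

**Proof of Corollary 7.** For $\sigma>0$, Lemmas 9 and 10 imply

$$g\le G\Big(\sqrt{g/\mu}+\frac{g}{2\mu\sigma}\Big).$$

Treating $g\le\mu\sigma^2$ and $g>\mu\sigma^2$ separately, we obtain $G^2\ge\frac49\mu\min\{g,\mu\sigma^2\}$. This also holds when $\sigma=0$. The descent lemma gives

$$g_{k+1}\le g_k-\tfrac\eta2\|\nabla F(x^k)\|_F^2\le g_k-\tfrac12\eta\lambda_0G(x^k)^2,$$

and (5) follows.

If $g_0>0$ and $\sigma(x^k)\ge\underline\sigma>0$ for all $k$, the minimum in (5) is at least $g_k\min\{1,\mu\underline\sigma^2/g_0\}$. This gives Q-linear convergence. The iterates converge R-linearly because $\|x^{k+1}-x^k\|_F^2\le2\eta g_k$.

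If $g_0\le\mu\sigma_*^2/4$, then Lemma 9 gives $D(x^k)\le\sigma_*/2$ for all $k$. Thus $\sigma(x^k)\ge\sigma_*/2$, and the minimum in (5) equals $g_k$. ∎

## 4. Conclusions

For balanced classes, $d\ge K-1$ and nonzero minimizers, a small gradient of the regularized CE loss forces a point to be close either to NC or to affinely dependent classifiers. We determined the constant in this statement up to an absolute factor, and extended the bound to arbitrary class sizes when the optimal rank is $K-1$.

Several questions remain. We do not know whether the dependence on the imbalance in Proposition 6 is optimal, and our analysis does not cover $d<r$. Corollary 7 also does not bound how close a trajectory from an arbitrary initialization comes to $\mathcal R$.

## Appendix

### A. Optimality of the Bounds

We prove Theorem 2 and the limit in Proposition 3. Since $d\ge K-1$, we may identify $\mathbf 1^\perp\subset\mathbb R^K$ isometrically with a subspace of $\mathbb R^d$. For $K\times K$ matrices $\bar A,\bar B$ with columns in $\mathbf 1^\perp$, define

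$$U(\bar A,\bar B):=\sqrt q\,[\bar A\ \ \bar BQ].$$

At this point, $Z=\bar A^T\bar BY$ and $M=(I-\Pi(\bar A^T\bar B))Q/(Kq)$.

**Rescaling the simplex.** For $\tau>0$, let $U_\tau:=U(\sqrt\tau P,\sqrt\tau P)$. By (6),

$$\nabla_UF(U_\tau)=\Big(1-\frac1{q(e^\tau+K-1)}\Big)U_\tau,\qquad\|U_\tau\|_F^2=2q(K-1)\tau.$$

If $Kq=1$, then $G/D\sim\tau/K$ as $\tau\to0$, and $D^2=2(K-1)\tau/K$. This proves the limit in Proposition 3.

If $Kq<1$, then $U_t\in\mathcal X$ and all points of $\mathcal X$ have the same norm. Hence $D=|1-\sqrt{t/\tau}|\,\|U_\tau\|_F$. As $\tau\to t$, we get $G/D\to2tqe^t$, and eventually $D<\sigma$. For $t\le1$, this forces $\kappa\ge K/(2et)$, which proves Theorem 2(i) in that range.

**Separating one pair of classes.** Let $t\ge1$, and define

$$J:=e_1e_2^T+e_2e_1^T,\quad\Theta:=t(I-J/2),\quad\bar A:=(P\Theta P)^{1/2},\quad\bar B:=\bar A^\dagger\Theta,$$

where $\dagger$ denotes the pseudoinverse. Let $\hat U:=U(\bar A,\bar B)$. On $\mathbf 1^\perp$, the eigenvalues of $P\Theta P$ lie in $[t/2,3t/2]$, and $3t/2$ is attained at $e_1-e_2$. Therefore

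$$\sigma(\hat U)\ge\sigma_*/\sqrt2,\qquad D(\hat U)\ge(\sqrt{3/2}-1)\sigma_*\ge0.22\,\sigma_*.$$

The logit matrix is $P\Theta Y$. Up to multiples of $\mathbf 1$, it differs from $Z^*$ only on classes 1 and 2, where one off-label logit is lowered by $t/2$. Thus

$$\mathcal B(Z)=\frac2K\Big(\log(1-q+qe^{-t/2})+\frac{qt}2\Big)\le\frac{qt}K.$$

Next, $\bar B-\bar A=-\frac t2\bar A^\dagger J(I-P)$, with $\|\bar A^\dagger\|^2\le2/t$ and $\|J(I-P)\|_F^2=2/K$. Hence

$$\tfrac12\langle S^*,X\rangle=\tfrac q2\|\bar A-\bar B\|_F^2\le\frac{qt}{2K}.$$

By (8), $g(\hat U)\le3\sigma_*^2/(2K)$.

Following Ekeland [4], let $U'$ minimize $F(U)+\alpha\|U-\hat U\|_F$, where $\alpha:=3\sigma_*/(0.22K)$. Then $G(U')\le\alpha$ and $\|U'-\hat U\|_F\le g(\hat U)/\alpha\le0.11\sigma_*$. Both $D$ and $\sigma$ are 1-Lipschitz, so $\min\{D,\sigma\}\ge0.11\sigma_*$ at $U'$. It follows that $\kappa\ge0.11\sigma_*/\alpha>K/125$. This completes the proof of Theorem 2(i).

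**A nearby critical point.** Let $K=2a$ with $a\ge2$. Let $P'$ be block diagonal with two blocks $I_a-\mathbf 1_a\mathbf 1_a^T/a$. It is a projection of rank $K-2$ with range in $\mathbf 1^\perp$. Consider $U(\sqrt\tau P',\sqrt\tau P')$, which is not optimal because of its rank.

The matrix $\Pi(\tau P')$ is symmetric and acts on the range of $P'$ as the scalar

$$\frac{e^\tau-1}{e^\tau-1+a(1+e^{\tau/a})}.$$

By (6), the point is critical when this scalar equals $1-Kq$, that is, when

$$\frac{e^\tau-1}{e^t-1}=\frac{1+e^{\tau/a}}2.$$

At $\tau=t$, the left side is the smaller one. At $\tau=ta/(a-1)$, it exceeds $e^{\tau-t}=e^{\tau/a}$ and is therefore the larger one. So there is a solution between these values, and it satisfies $0<\sqrt\tau-\sqrt t\le\sqrt t/(K-2)$. Comparing with $U_t\in\mathcal X$ gives

$$D^2\le2q\big(t+(K-2)(\sqrt\tau-\sqrt t)^2\big)\le2\sigma_*^2\,\frac{K-1}{K-2}.$$

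This proves Theorem 2(ii). ∎

### B. Proof of Proposition 6

We identify the limit of $M^*$ as $\lambda\to0$ and bound its entries. The limit is the polar factor of $PY$, which was used as a dual certificate for step-imbalanced classes in [16].

Let $\Lambda:=\operatorname{diag}(n_1,\dots,n_K)$, $Q:=\Lambda^{-1/2}Y$ and $h:=N\lambda$, and assume $h\le1$. By Proposition 4, $M^*=E_\lambda Q$ for some $E_\lambda$ in the compact set

$$\mathcal C:=\{E\in\mathbb R^{K\times K}:\ \mathbf 1^TE=0,\ \|E\|\le1,\ E_{jk}\le0\text{ for }j\ne k\}.$$

**The dual problem.** For $E\in\mathcal C$, each $p_k(E):=e_k-hEe_k/\sqrt{n_k}$ is a probability vector. Let $\Phi(E):=\sum_k\frac{n_k}N\operatorname{Ent}(p_k(E))$, where $\operatorname{Ent}$ is the Shannon entropy. Gibbs' inequality states that $\log\sum_je^{z_j}\ge\langle p,z\rangle+\operatorname{Ent}(p)$, with equality when $p$ is the softmax of $z$. Applying it to the columns of $Z^*$ gives

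$$\Phi(E)\le f(Z^*)+\lambda\langle EQ,Z^*\rangle\le f(Z^*)+\lambda\|Z^*\|_*,$$

with equality at $E_\lambda$. Thus $E_\lambda$ maximizes $\Phi$ on $\mathcal C$. Uniformly on $\mathcal C$,

$$\Phi(E)/\lambda=\log(1/h)\,\langle P\Lambda^{1/2},E\rangle+O(1).$$

Every limit point of $E_\lambda$ as $\lambda\to0$ therefore maximizes $\langle P\Lambda^{1/2},E\rangle$ on $\mathcal C$.

**The limit.** The range of $P\Lambda^{1/2}$ is $\mathbf 1^\perp$. If the sign constraints are dropped, (7) shows that the unique maximizer is the polar factor $E_0:=\Omega^{1/2}\Lambda^{1/2}$, where

$$\Omega:=(P\Lambda P)^\dagger=\Lambda^{-1}-\frac{\Lambda^{-1}\mathbf 1\mathbf 1^T\Lambda^{-1}}{\mathbf 1^T\Lambda^{-1}\mathbf 1}.$$

We use the formula $\Omega^{1/2}=\frac2\pi\int_0^\infty\Omega(\Omega+x^2I)^{-1}dx$. Put $\beta_j:=1/(1+n_jx^2)\le1$. By the Sherman–Morrison formula, the $(j,k)$ entry of the integrand is $-\beta_j\beta_k/\sum_l\beta_l$ for $j\ne k$. Hence

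$$-(E_0)_{jk}\ge\frac{2\sqrt{n_k}}{\pi K}\int_0^\infty\beta_j\beta_k\,dx=\frac{\sqrt{n_k}}{K(\sqrt{n_j}+\sqrt{n_k})}\ge\frac1{2K}\sqrt{\frac{n_{\min}}{n_{\max}}}.\tag{14}$$

In particular, $E_0\in\mathcal C$, so $E_\lambda\to E_0$.

**The constants.** By (14), the off-label entries of $\Pi^*$ are of exact order $h$, and its label entries tend to $1$. With the logarithm taken entrywise,

$$Z^*=P\log\Pi^*=\log(1/h)\,PY+O(1).$$

Thus $r=\bar r=K-1$ and $\omega=1$ for small $\lambda$, and $s\to\infty$. Moreover, $m\to\min_{j\ne k}|(E_0)_{jk}|$. So $\mu=m/8$ for small $\lambda$, and (14) gives

$$\lim_{\lambda\to0}\frac3{2\mu}\le24K\sqrt{n_{\max}/n_{\min}}.$$

This proves the proposition. ∎
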